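\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\WT}{\mathcal{W}_T}
\newcommand{\cM}{\mathcal{M}}
\allowdisplaybreaks

\begin{document}
\title{\bf Sharp Local Power Limits for Testing Serial Independence with Kernels of Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The auto Hilbert--Schmidt independence criterion (AutoHSIC) tests serial independence through the norms of lagged cross-covariance operators. We determine how much power these operators can guarantee. The kernel is bounded, satisfies a homogeneity condition, and has an effective dimension that diverges polynomially more slowly than the sample size. The alternatives are all stationary, rapidly $\beta$-mixing processes whose finite-dimensional densities are polynomially close to those under independence. In this setting, the maximin asymptotic power over all tests is an explicit function of the traces of products of the lagged operators. It is approached by permutation tests based on cyclic U-statistics, among which AutoHSIC corresponds to a cycle of length two. We deduce that the fixed-lag AutoHSIC portmanteau test is asymptotically minimax, with the exact constant, when dependence is measured by AutoHSIC itself. The test is nevertheless asymptotically inadmissible. A single permutation test has power tending to one whenever a tensor norm of the normalised operators stays above one, although AutoHSIC can then have power near $10\%$ at the $5\%$ level. The constant one cannot be lowered for any kernel in this setting.
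\end{abstract}

\section{Introduction}

Whether the observations are serially independent is one of the first questions asked of a time series. The classical answer sums squared sample autocorrelations (Box and Pierce, 1970), and so overlooks dependence that is not linear. Later procedures keep this quadratic form and change the measure of dependence. Examples include generalised spectra (Hong, 1999) and distance covariance (Zhou, 2012; Davis et al., 2018; Jiang et al., 2024).

Li, Xu and Zhou (2026) build such a procedure from the Hilbert--Schmidt independence criterion (HSIC) of Gretton et al.\ (2005a). Their AutoHSIC applies to vector, functional and matrix observations. For a fixed kernel they derive its null distribution, justify a wild bootstrap and prove consistency against fixed alternatives. Related recent methods are due to Diz-Castro et al.\ (2026), Ghoshal and Shao (2026) and, for high-dimensional white noise, Chang et al.\ (2026). In some simulations of Li, Xu and Zhou, power falls steadily as the dimension grows. Consistency results cannot tell whether such a loss belongs to the problem or to the statistic.

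Optimality theory for kernel independence tests mainly concerns i.i.d.\ pairs and rates of separation. HSIC with a shrinking bandwidth is rate optimal over smoothness classes (Albert et al., 2022; Kim et al., 2022; Li and Yuan, 2024), and Han and Shen (2021) compute the power of kernel distance covariance for high-dimensional Gaussian data. Exact minimax power is classical for Gaussian sequence models, where quadratic statistics attain it over ellipsoids (Ingster and Suslina, 2003).

Random matrix models show that quadratic statistics can also miss a great deal. Onatski et al.\ (2013, 2014) obtain log-determinant power envelopes for spiked Gaussian covariance matrices. Banerjee and Ma (2018) express the corresponding likelihood ratios through signed cycles, following Janson (1995) and Mossel et al.\ (2015). Li, Wang and Yao (2017) find a phase transition for the lag-one autocovariance matrix of a linear factor model. Cycles have also been used to estimate covariance spectra (Kong and Valiant, 2017), and Zhang (2026) uses higher-order statistics to describe how HSIC is spread over singular directions. We borrow the idea of cycle statistics and Janson's second moment argument from this literature. Its results do not cover the present problem, where the marginal law is general, the alternative follows no model, and the operators at different lags need not commute.

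This paper finds the exact limit on power in that problem. We assume a bounded, homogeneous kernel whose effective dimension diverges but is polynomially smaller than the sample size $T$ (Assumption~\ref{as:k}). We consider all rapidly mixing stationary alternatives that are polynomially close to independence (Definition~\ref{def:W}). Let $\Gamma_m$ be the suitably normalised cross-covariance operator at lag $m$. Among alternatives that share the limits $\tau_{m_1,\ldots,m_\ell}$ of $\tr(\Gamma_{m_1}\cdots\Gamma_{m_\ell})$, the maximin asymptotic power at level $\alpha$ is
\[
\Phi(\sigma-z_\alpha),\qquad
\sigma^2=\sum_{\ell\ge1}\frac1{2\ell}\sum_{m_1,\ldots,m_\ell\ne0}\tau_{m_1,\ldots,m_\ell}^2 .
\]
AutoHSIC estimates only the terms $\tau_{m,-m}$.

Under these assumptions the paper makes four contributions. First, it constructs estimators of all the traces and proves their joint normality under the alternatives and under permutation. Second, it proves the power formula, with a bound that applies to every test. Third, it shows that the portmanteau test of Li, Xu and Zhou attains the exact minimax power against alternatives separated in AutoHSIC. Fourth, it gives one test, valid in finite samples, that is consistent whenever $\|\sum_{0<|m|\le M}\Gamma_m\otimes\Gamma_m\|$ stays above one for some fixed $M$, and shows that this threshold is sharp. AutoHSIC is not consistent at any finite signal strength on this scale.

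Section~\ref{s2} defines the operators and the cyclic statistics. Section~\ref{s3} gives their limit theory and the power formula. Section~\ref{s4} treats the portmanteau test and its wild bootstrap. Section~\ref{s5} presents the adaptive test, and Section~\ref{s6} concludes. All proofs are in the supplementary material.

\section{AutoHSIC and Cyclic AutoHSIC}\label{s2}

We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. The adjoint of $A$ is $A^*$, $uv^*$ is the operator $h\mapsto\langle v,h\rangle u$, and $\otimes$ is the tensor product. The level $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function with $\Phi(\infty)=1$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Limits are taken as $T\to\infty$, and $C$ denotes constants that do not depend on $T$.

\subsection{The Lagged Cross-Covariance Operators}

We observe $X_1,\ldots,X_T$ from a strictly stationary process with law $Q$ and marginal $P$ on a Polish space $\mathcal X$. The null hypothesis $H_0$ is that the process is i.i.d., and $\E_0$ denotes expectation under the i.i.d.\ law with marginal $P$. Let $k$ be a non-random measurable positive-definite kernel with separable reproducing kernel Hilbert space $\mathcal H$. All of $\mathcal X$, $P$, $Q$ and $k$ may depend on $T$.

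Put $\bar k_x=k(x,\cdot)-\E k(X_0,\cdot)$ and $d_k(x,y)=\langle\bar k_x,\bar k_y\rangle$. With the same kernel in both arguments, the AutoHSIC at lag $m$ is
\[
V_m=\E\{d_k(X_0,X_0')\,d_k(X_m,X_m')\},
\]
where $\{X_t'\}$ is an independent copy of the process. Let $\kappa=\sup_xk(x,x)$, and let $\lambda_1$ be the largest eigenvalue of $d_k$ on $L^2(P)$.

\begin{assumption}\label{as:k}
$V_0>0$ and, for some constants $\eta>0$ and $C_0<\infty$,
\[
(a)\ \ V_0/\lambda_1^2\to\infty,\qquad
(b)\ \ \kappa^2/V_0\le T^{1-4\eta},\qquad
(c)\ \ \sup_x\E d_k^2(x,X_0)\le C_0V_0 .
\]
\end{assumption}

The ratios in $(a)$ and $(b)$ are two measures of the effective dimension of the kernel. The homogeneity condition $(c)$ holds if $\kappa\lambda_1\le CV_0$, because $\E d_k^2(x,X_0)\le4\kappa\lambda_1$.

\begin{remark}[Choice of kernel]\label{rem:k}
\normalfont
The assumption holds for large $T$ in the following cases, where $c>0$ is arbitrary.

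(i) $P$ has a fixed bounded density on $\mathbb R^d$, and $k$ is Gaussian or Laplacian with bandwidth $\gamma\to0$ and $\gamma^{-d}\le T^{1-c}$. Here $\kappa=1$, $\lambda_1\le\sup_x\E k(x,X_0)\le C\gamma^d$ and $V_0\asymp\gamma^d$.

(ii) $P$ is Gaussian on $\mathbb R^d$ with covariance eigenvalues $\varsigma_i$ bounded away from zero and infinity, $d\to\infty$, $d\le T^{1-c}$, and $k(x,y)=\exp\{-\|x-y\|^2/(2\gamma^2)\}$ with $\gamma^2\asymp d$. This is the order given by the median heuristic. Unit vectors of $\mathcal H$ are $\gamma^{-1}$-Lipschitz, so the Gaussian Poincar\'e inequality gives $\lambda_1\le C/d$. For the standardised principal coordinates $Z_i$ we have $\E\{k(X_0,X_0')Z_iZ_i'\}=\E k(X_0,X_0')\,\varsigma_i/(\gamma^2+2\varsigma_i)\asymp1/d$. Bessel's inequality then gives $V_0\ge1/(Cd)$.

(iii) $k$ is the projection kernel of $D$ uniformly bounded orthonormal functions with mean zero, where $D\to\infty$ and $D\le T^{1-c}$. Here $\lambda_1=1$, $V_0=D$ and $\kappa\le CD$.
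\end{remark}

Define the normalised features and their lagged cross-covariance operators by
\[
Y(x)=(T/V_0)^{1/4}\,\bar k_x,\qquad Y_t=Y(X_t),\qquad \Gamma_m=\E(Y_0Y_m^*),\quad m\ne0 .
\]
Each $\Gamma_m$ is trace class, $\Gamma_{-m}=\Gamma_m^*$, and $\|\Gamma_m\|_{\HS}^2=TV_m/V_0$.

\begin{definition}[Local alternatives]\label{def:W}
Let $q=\lceil\log^3T\rceil$ and $\zeta=T^{-\log T}$. The class $\WT$ consists of all stationary laws with marginal $P$ such that

\noindent $(a)$ the $\beta$-mixing coefficient satisfies $\beta(q)\le\zeta$;

\noindent $(b)$ for each set $I$ of at most $\log T$ times, $(X_t)_{t\in I}$ has a density $p_I$ with respect to $P^{\otimes I}$, and $\int(|p_I-1|-T^{-\eta})_+\,\mathrm dP^{\otimes I}\le\zeta$.
\end{definition}

Any fixed geometric mixing rate gives $(a)$ for large $T$. Condition $(b)$ says that joint densities are within $T^{-\eta}$ of one, apart from a negligible mass, and $\eta$ may be arbitrarily small. For example, for large $T$ the class contains every stationary Markov chain with marginal $P$ whose transition density is uniformly within $T^{-\eta}/(2\log T)$ of one. No Markov property, latent structure or bound on the rank of $\Gamma_m$ is imposed.

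\subsection{Cyclic AutoHSIC and Its Sample Analogue}

A \emph{word} is a finite sequence $w=(m_1,\ldots,m_\ell)$ of non-zero integers, with length $|w|=\ell\ge1$.

\begin{definition}[Cyclic AutoHSIC]
The cyclic AutoHSIC of $Q$ at the word $w$ is
$\tau_w(Q)=\tr(\Gamma_{m_1}\cdots\Gamma_{m_\ell})$.
\end{definition}

In particular $\tau_{(m,-m)}=TV_m/V_0$. To estimate these quantities, set
\[
k[s,u;t,v]=k(X_s,X_t)-k(X_s,X_v)-k(X_u,X_t)+k(X_u,X_v).
\]
For $m\ge0$, the usual U-statistic $V_{T,m}$ for $V_m$ is the average of
$\frac14k[s,u;t,v]\,k[s-m,u-m;t-m,v-m]$ over distinct $s,u,t,v\in\{m+1,\ldots,T\}$. We define
\begin{equation}\label{eq:U}
\widehat U_w=\Big(\frac T{V_{T,0}}\Big)^{\ell/2}\operatorname{ave}\prod_{i=1}^\ell k[t_i+m_i,u_i;t_{i+1},v_i],\qquad t_{\ell+1}=t_1 .
\end{equation}
The average is over all $(t_i,u_i,v_i)_{i\le\ell}$ for which the $4\ell$ times $t_i,t_i+m_i,u_i,v_i$ are distinct elements of $\{1,\ldots,T\}$. The indices $u_i$ and $v_i$ serve only to centre the kernel. We set $\widehat U_w=0$ if there is no such tuple or if $V_{T,0}=0$.

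\section{Test Statistics and Asymptotic Theory}\label{s3}

The permutation $p$-value of a statistic is the proportion of reorderings of the sample that give a value at least as large as the observed one. Rejecting when it is at most $\alpha$ gives level $\alpha$ under every i.i.d.\ law and for every $T$.

A word of length $\ell$ has $2\ell$ dihedral images, counted with multiplicity: its $\ell$ rotations and the $\ell$ rotations of $(-m_\ell,\ldots,-m_1)$. They all have the same trace. Let $\iota(w,w')$ be the number of images of $w$ that equal $w'$.

\begin{theorem}\label{th:clt}
Suppose that Assumption~\ref{as:k} holds and that $Q_T\in\WT$. Let $S=\sum_wc_w\widehat U_w$ be a fixed finite linear combination with $v=\sum_{w,w'}c_wc_{w'}\iota(w,w')>0$.

\noindent $(a)$ The permutation distribution of $S$ converges weakly to $N(0,v)$ in probability.

\noindent $(b)$ If $\|\Gamma_m\|_{\HS}=O(1)$ for every lag in $S$, and $\tau_w(Q_T)=O(1)$ for every word of length one in $S$, then $S-\sum_wc_w\tau_w(Q_T)\xrightarrow{\mathrm d}N(0,v)$.

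\noindent $(c)$ If $\|\Gamma_m\|_{\HS}\to\infty$ for a fixed $m$, then $\widehat U_{(m,-m)}\xrightarrow{\mathrm p}\infty$.
\end{theorem}

Under the conditions of part $(b)$, the permutation test based on $S$ therefore has power
\begin{equation}\label{eq:power}
\Phi\Big\{v^{-1/2}\sum_wc_w\tau_w(Q_T)-z_\alpha\Big\}+o(1).
\end{equation}
If $c_w$ is invariant under the dihedral operations, then $v=\sum_w2|w|c_w^2$.

We next show that no other statistic can guarantee more. For real numbers $\tau=(\tau_w)$ indexed by all words, let $\mathcal A(\tau)$ be the set of sequences $Q_T\in\WT$ such that $\tau_w(Q_T)\to\tau_w$ for every $w$. We call $\tau$ a \emph{profile} if $\mathcal A(\tau)$ is not empty, and put
\[
\sigma^2(\tau)=\sum_w\frac{\tau_w^2}{2|w|}\in[0,\infty].
\]
Let $\sigma_n^2$ be the partial sum over words with $|w|\le n$ and $\max_i|m_i|\le n$, and let $S_n=\sum\tau_w\widehat U_w/(2|w|)$, summed over the same words.

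\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{as:k} holds, and let $\tau$ be a profile.

\noindent $(a)$ Let $\varphi_T$ be any tests with $\limsup\E_0\varphi_T\le\alpha$. They may depend on $P$ and $\tau$. There is a sequence $(Q_T)\in\mathcal A(\tau)$ with
\[
\limsup\E_{Q_T}\varphi_T\le\Phi\{\sigma(\tau)-z_\alpha\}.
\]

\noindent $(b)$ If $\sigma_n>0$, the permutation test based on $S_n$ has limiting power $\Phi(\sigma_n-z_\alpha)$ along every sequence in $\mathcal A(\tau)$.

Since $\sigma_n\uparrow\sigma(\tau)$, the maximin asymptotic power against $\mathcal A(\tau)$ equals $\Phi\{\sigma(\tau)-z_\alpha\}$.
\end{theorem}

The kernel and the marginal law enter this formula only through the operators $\Gamma_m$. Dependence among three or more observations may help against a particular alternative, but it cannot raise the guaranteed power.

The series has a closed form in finite rank. A \emph{matrix family} is a collection $G=(G_m)_{m\ne0}$ of real $r\times r$ matrices, only finitely many of them non-zero, with $G_{-m}=G_m^\top$. Its traces $\tau_w(G)=\tr(G_{m_1}\cdots G_{m_\ell})$ always form a profile, by Lemma~\ref{lem:prior}. They determine $G$ up to a simultaneous orthogonal change of basis (Procesi, 1976). Such a profile thus describes the dependence without revealing which features carry it. For two families,
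\begin{equation}\label{eq:tensor}
\sum_{|w|=\ell}\tau_w(G)\tau_w(G')=\tr\Big\{\Big(\sum_mG_m\otimes G_m'\Big)^{\ell}\Big\},
\end{equation}
and the operator $\sum_mG_m\otimes G'_m$ is self-adjoint. With $B(G)=\sum_mG_m\otimes G_m$, it follows that
\begin{equation}\label{eq:logdet}
\sigma^2(G)=\sum_{\ell\ge1}\frac{\tr B(G)^\ell}{2\ell}=
\begin{cases}-\frac12\log\det\{I-B(G)\},&\|B(G)\|<1,\\ \infty,&\|B(G)\|\ge1.\end{cases}
\end{equation}
The quantity $\|B(G)\|^{1/2}$ is the norm of Pisier's (1996) operator Hilbert space.

\section{The Portmanteau Test and the Wild Bootstrap}\label{s4}

For fixed $M$, Li, Xu and Zhou (2026) reject for large values of $P_{T,M}=\sum_{m=1}^MV_{T,m}$. Their bootstrap statistic is $P_{T,M}^*=\sum_{m=1}^MV_{T,m}^*$, where, with $n=T-m$,
\[
V_{T,m}^*=\frac1{n(n-3)}\sum_{m<i\ne j\le T}\varepsilon_{i,m}\varepsilon_{j,m}\tilde k_{ij}\tilde l_{ij},
\qquad
\tilde k_{ij}=k_{ij}-\frac{\sum_{t\ne i}k_{it}+\sum_{t\ne j}k_{tj}}{n-2}+\frac{\sum_{t\ne t'}k_{tt'}}{(n-1)(n-2)} .
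\]
Here $k_{ij}=k(X_i,X_j)$, all indices lie in $\{m+1,\ldots,T\}$, and $\tilde l_{ij}$ is formed in the same way from $k(X_{i-m},X_{j-m})$. We take the $\varepsilon_{i,m}$ to be independent Rademacher weights.

For $\mathcal A\subset\WT$, write $\Pi_T(\mathcal A)=\sup_\varphi\inf_{Q\in\mathcal A}\E_Q\varphi$, where the supremum is over all tests with $\E_0\varphi\le\alpha$.

\begin{theorem}\label{th:port}
Suppose that Assumption~\ref{as:k} holds, and fix $M\ge1$.

\noindent $(a)$ With either permutation or wild bootstrap critical values, the portmanteau test has rejection probability
\[
\Phi\Big(\frac T{V_0\sqrt{2M}}\sum_{m=1}^MV_m-z_\alpha\Big)+o(1),\qquad\text{uniformly over }\WT .
\]

\noindent $(b)$ For every $b>0$,
\[
\Pi_T\Big\{Q\in\WT:\sum_{m=1}^MV_m\ge bV_0/T\Big\}\to\Phi\big(b/\sqrt{2M}-z_\alpha\big).
\]
\end{theorem}

The portmanteau test is thus exactly minimax for its own measure of dependence. Its efficiency at a given profile is a different matter. We have
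\[
\sigma^2(\tau)\ge\frac12\sum_{m=1}^M\tau_{(m,-m)}^2\ge\frac1{2M}\Big(\sum_{m=1}^M\tau_{(m,-m)}\Big)^2 .
\]
The test attains the bound of Theorem~\ref{th:main} only if both inequalities are equalities. This forces $\tau_{(m,-m,m,-m)}=0$, and hence $\|\Gamma_m\|\to0$. In other words, the dependence must be spread thinly over many features.

The opposite case is measured by the constrained covariance of Gretton et al.\ (2005b), since
\[
\|\Gamma_m\|^2=\frac T{V_0}\sup_{\|f\|_{\mathcal H},\,\|g\|_{\mathcal H}\le1}\operatorname{Cov}^2\{f(X_0),g(X_m)\}.
\]

\begin{theorem}\label{th:op}
Suppose that Assumption~\ref{as:k} holds. For fixed $m\ge1$ and $b>0$,
\[
\Pi_T\{Q\in\WT:\|\Gamma_m\|^2\ge b\}\to
\begin{cases}\Phi\Big\{\sqrt{-\tfrac12\log(1-b^2)}-z_\alpha\Big\},&b<1,\\[2pt] 1,&b\ge1.\end{cases}
\]
The same limit holds if the tests must have level $\alpha$ under every i.i.d.\ law.
\end{theorem}

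At $\alpha=0.05$ and $b=0.9,\ 0.99,\ 1$, this limit is $0.23,\ 0.40,\ 1$. The worst-case limiting powers of the single-lag AutoHSIC test are $0.16,\ 0.17,\ 0.17$.

\section{An Extension to Unknown Profiles}\label{s5}

The statistic $S_n$ uses the profile. Above the threshold in \eqref{eq:logdet}, this knowledge is unnecessary. Define
\[
\Lambda_M(Q)=\Big\|\sum_{0<|m|\le M}\Gamma_m\otimes\Gamma_m\Big\|
\ \ge\ \sup_{\|f\|=\|g\|=1}\sum_{0<|m|\le M}\langle f,\Gamma_mg\rangle^2 .
\]
The inequality follows by evaluating the operator at $f\otimes f$ and $g\otimes g$. It shows that weak dependence at different lags accumulates.

\medskip
\noindent{\bf Algorithm 1} (Adaptive cyclic test).

\noindent{\bf Step 1}: Fix an enumeration $W^{(1)},W^{(2)},\ldots$ of all matrix families with rational entries, and any sequence $J_T\to\infty$.

\noindent{\bf Step 2}: For $j\le J_T$ and even $\ell\le J_T$, compute the permutation $p$-value $p_{j,\ell}$ of
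$S_{j,\ell}=\sum_{|w|=\ell}\tau_w(W^{(j)})\widehat U_w$.

\noindent{\bf Step 3}: Reject $H_0$ if $p_{j,\ell}\le\alpha2^{-j-\ell}$ for some such pair $(j,\ell)$.

\begin{theorem}\label{th:adapt}
Algorithm~1 has level $\alpha$ under every i.i.d.\ law and for every $T$. Suppose further that Assumption~\ref{as:k} holds. Fix $M\ge1$, and let $\mathcal B_T(b)=\{Q\in\WT:\Lambda_M(Q)\ge b\}$.

\noindent $(a)$ If $b>1$, the power of Algorithm~1 tends to one uniformly over $\mathcal B_T(b)$.

\noindent $(b)$ If $0<b<1$, then $\limsup\Pi_T\{\mathcal B_T(b)\}<1$.
\end{theorem}

The algorithm uses neither $M$ nor $b$. Since it works at any level, it can be added to the portmanteau test at no asymptotic cost, as in the power enhancement principle of Fan et al.\ (2015).

\begin{corollary}\label{cor}
Under Assumption~\ref{as:k}, there are levels $\alpha_T\to0$, depending on the sequence $(P,k)$, with the following property. Reject when either the level-$\alpha$ portmanteau test or Algorithm~1 at level $\alpha_T$ rejects. The combined test has limiting size $\alpha$. Its power tends to one along every sequence $Q_T\in\WT$ with $\liminf\Lambda_{M'}(Q_T)>1$ for some fixed $M'$. The portmanteau test has limiting power below one along some of these sequences, and is therefore asymptotically inadmissible.
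\end{corollary}

For an example, take the kernel in Remark~\ref{rem:k}(iii) and a Markov chain with transition density $1+\rho f(x)f(y)$. Here $f$ is an unknown function in the span of the $D$ features, with unit variance and bounded uniformly in $T$. Let $T\rho^2/D\to b$, so that $\Lambda_1\to2b$. For $b$ slightly above $1/2$, Algorithm~1 has limiting power one. At the $5\%$ level, the lag-one AutoHSIC test has limiting power close to $\Phi(2^{-3/2}-1.645)\approx0.10$.

\section{Conclusion}\label{s6}

For kernels of growing effective dimension and local alternatives, the guaranteed power of serial independence tests is determined by the traces of products of the lagged operators. AutoHSIC estimates the traces that matter when dependence is diffuse, which makes it minimax. When a few features carry the dependence, longer cycles add information, and their contributions diverge at an explicit threshold.

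Several questions remain. First, the theory excludes fixed kernels, data-driven bandwidths and effective dimensions of order $T$. It also does not treat lags that grow with $T$, or fitted residuals. Second, the results are asymptotic and we report no simulations. Near the threshold long cycles are needed, so the gain may require large samples. Third, each $\widehat U_w$ can be computed in polynomial time for fixed $w$, but Algorithm~1 is not designed to be fast. A spectral test with the same threshold would be of practical value.

\appendix
\section*{Supplementary Material}
\section{Proofs}

Put $\delta=T^{-2\eta}$, $K(x,y)=\langle Y(x),Y(y)\rangle$ and $\Sigma=\E(Y_0Y_0^*)$. Assumption~\ref{as:k} gives
\begin{equation}\label{eq:basic}
\E Y_0=0,\quad \|Y(x)\|^2\le4\delta T,\quad \int K^2(x,y)\,\mathrm dP(y)\le C_0T,\quad \|\Sigma\|_{\HS}^2=T,\quad \|\Sigma\|=o(T^{1/2}).
\end{equation}
Since $V_0\le\kappa^2$, we have $\eta\le1/4$. All results below also hold along subsequences of $T$.

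\subsection{Proof of Theorem~\ref{th:clt}}

We first prove one lemma that covers the original, permuted and bootstrap statistics.

A \emph{list} is a set of ordered pairs of distinct times in $\{1,\ldots,T\}$, in which no time occurs twice in the same position. We use the lists $E_m=\{(t,t+m)\}$ and their images $\pi E_m$ under permutations $\pi$.

A \emph{diagram} has a fixed number $N$ of nodes. Of these, $N_2$ are \emph{double}, with two slots and a list, and the rest are \emph{single}, with one slot. The slots are perfectly matched by \emph{edges}. A \emph{placement} $x$ assigns a pair from its list to each double node, and a time to each single node. Let $K_x$ be the product of $\langle Y_t,Y_{t'}\rangle$ over the edges, where $t,t'$ are the times at the two ends. We study
\[
\mathcal D=T^{-N}\sum_x\chi(x)\,\E_QK_x,\qquad Q\in\WT .
\]
The weight $\chi$ is non-random, is bounded by a constant, and vanishes if the two ends of some edge receive the same time.

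Given a placement, connect two nodes if they have slots at most $q$ apart in time. The connected components are \emph{clusters}. A cluster is \emph{lone} if it is one double node. It is a \emph{twin} if it consists of two double nodes that occupy the same two times.

A diagram without single nodes is a disjoint union of \emph{cycles}, in which nodes and edges alternate. Its placement is \emph{regular} if every cycle is of one of two kinds. Either all its nodes are lone clusters, or it is matched with another cycle by a bijection of slots that preserves nodes, edges and times, with corresponding nodes forming twins. For regular $x$, let $c(x)$ be the number of clusters. Let $\tr(x)$ be the product over unmatched cycles of $\tr\prod\Gamma_{t'-t}$, where the nodes $(t,t')$ are taken in cyclic order.

Finally, let $a=a_T\ge1$ be an upper bound, for each double node, on $T^{-1}\sum\|\Gamma_{t'-t}\|_{\HS}$, summed over the pairs $(t,t')$ in its list. If the two slots of the node are joined to each other, use $|\tr\Gamma_{t'-t}|$ in place of the norm.

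\begin{lemma}\label{lem:diag}
Suppose that Assumption~\ref{as:k} holds.

\noindent $(a)$ If the diagram has a single node, then $\mathcal D=o(a^{N_2})$.

\noindent $(b)$ Suppose that it has none, and that $\chi$ vanishes when two nodes of one cycle occupy the same two times. Then
\[
\mathcal D=\sum_{x\ \mathrm{regular}}T^{-c(x)}\chi(x)\tr(x)+o(a^{N_2}).
\]
\end{lemma}

\begin{proof}
(i) \emph{Decoupling.} Cut the occupied times into runs at the gaps larger than $q$. Each run lies in one cluster. The joint law of the observations at these times is within $C\zeta$ in total variation of the product of the laws of the runs. The same holds for the product of the laws of the clusters. Since $|K_x|\le(4T)^N$, treating the clusters as independent changes $\mathcal D$ by $o(1)$.

For a cluster, call an edge internal if both its ends are in the cluster, and call the remaining slots of the cluster external. Define the tensor
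\[
\cM=\E\Big\{\prod_{\text{internal edges}}\langle Y_t,Y_{t'}\rangle\bigotimes_{\text{external slots}}Y_t\Big\},
\]
and let $\|\cM\|$ be its norm in the Hilbert tensor product. With independent clusters, $\E K_x$ is the contraction of these tensors along the remaining edges. Merge the tensors two at a time and apply the Cauchy--Schwarz inequality. This gives $|\E K_x|\le\prod\|\cM\|$.

(ii) \emph{A bound for one cluster.} Let the cluster have $n$ nodes, $n_1$ of them single, and hence $s=2n-n_1$ slots. Let $I$ be its set of times, let $s_t$ be the number of slots at time $t$, and put $\bar s=\sum_{t\in I}\min(s_t,2)$. Write $\cM[f]$ for the tensor computed under $f\,\mathrm dP^{\otimes I}$. By Definition~\ref{def:W}$(b)$,
\[
\cM=\cM[1]+\cM[h]+O(T^s\zeta),\qquad \|h\|_\infty\le T^{-\eta}.
\]
Form a multigraph on two copies of $I$. Put the internal edges in each copy, and for each external slot at time $t$ join the two copies of $t$. This graph has $s$ edges and no loops, and each copy of $t$ has degree $s_t$. Attach independent variables with law $P$ to its vertices. Expanding the squared norm gives
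\[
\|\cM[f]\|^2\le\|f\|_\infty^2\,\E\prod_{\text{edges}}|K| .
\]
Let each copy of $t$ mark $\min(s_t,2)$ of its edges, so that there are $2\bar s$ marks. In a uniformly random ordering of the vertices, each mark points to an earlier vertex with probability $1/2$. Some ordering therefore has at least $\bar s$ such marks, and they lie on distinct edges. Keep $\bar s$ of these edges, and bound each of the other edges by $4\delta T$.

Now integrate out the vertices from last to first. At its turn, a vertex appears in at most two kept edges. By \eqref{eq:basic} and the Cauchy--Schwarz inequality, each kept edge contributes at most $(C_0T)^{1/2}$. Hence $\E\prod|K|\le C(\delta T)^{s-\bar s}T^{\bar s/2}$, which gives
\begin{equation}\label{eq:cluster}
T^{1-n}\|\cM[f]\|\le C\|f\|_\infty\,\delta^{(s-\bar s)/2}\,T^{1-n_1/2-\bar s/4}.
\end{equation}

(iii) \emph{Only lone clusters and twins contribute.} A cluster made of one single node has $\cM=0$. Suppose that $n\ge2$. If $n_1\ge2$, then $\bar s\ge2$, and if $n_1=1$, then $\bar s\ge3$. In both cases the exponent of $T$ on the right of \eqref{eq:cluster} is at most $-1/4$. If $n_1=0$, then $\bar s\ge4$, and there are three cases.
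\begin{itemize}
\item If $\bar s>4$, the exponent is again at most $-1/4$.
\item If $s>\bar s=4$, the exponent is zero and the power of $\delta$ is at most $T^{-\eta}$.
\item If $s=\bar s=4$, there are two double nodes. Unless they form a twin, some time carries exactly one slot. Then $\cM[1]=0$, and $\cM[h]$ carries the factor $T^{-\eta}$.
\end{itemize}
Thus $T^{1-n}\|\cM\|\le CT^{-\eta}$ for every cluster with $n\ge2$ that is not a twin. For a twin, $\|\cM[1]\|\le CT$ and $\|\cM-\cM[1]\|\le CT^{1-\eta}$.

A given set of $n$ nodes can be placed as one cluster in at most $CTq^{n-1}$ ways, and two nodes can form a twin in at most $2T$ ways. So $T^{-n}\sum\|\cM\|$, summed over the placements of the cluster, is at most $a$ for a lone cluster, at most $C$ for a twin, and at most $Cq^{n-1}T^{-\eta}=o(1)$ otherwise. Multiply these bounds over clusters, and sum over the finitely many partitions of the nodes. Up to $o(a^{N_2})$, only placements made of lone clusters and twins remain, and each twin tensor can be replaced by $\cM[1]$. This proves $(a)$.

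(iv) \emph{Evaluation.} In a remaining placement, link the two slots of each lone node $(t,t')$ and label the link $\Gamma_{t'-t}$. Link any two slots that share a time and label the link $\bar\Sigma=\Sigma/T^{1/2}$. Links and edges alternate along closed loops, and different links are now independent. Each twin has two links. Therefore $T^{-N}\E K_x$ becomes $T^{-c}$ times the product over loops of the trace of the product of the labels, where $c$ is the number of clusters.

Consider a loop that contains $\bar\Sigma$. It cannot have just one link, because the ends of an edge have different times. It cannot consist of one $\bar\Sigma$ and one $\Gamma$, because the two nodes of the twin would then lie in the same cycle. If it has at least three links, its trace is at most $\|\bar\Sigma\|=o(1)$ times the product of the Hilbert--Schmidt norms of the other labels. Since $\|\bar\Sigma\|_{\HS}=1$, placements with such a loop contribute $o(a^{N_2})$ in total.

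In all other placements, every loop containing $\bar\Sigma$ consists of two such links and has value $\tr\bar\Sigma^2=1$. Two slots that share a time then lead, along their edges, to two slots that share a time. Following the edges from any twin produces an isomorphism between its two cycles. These are exactly the regular placements, which proves $(b)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:clt}]
(i) \emph{The scale.} The ratio $V_{T,0}/V_0$ is the average of $H=\langle Y_s-Y_u,Y_t-Y_v\rangle^2/(4T)$ over quadruples of distinct times. We have $0\le H\le C\delta^2T$ and $\E_0H=1$. By Definition~\ref{def:W}$(b)$, $\E H=1+o(1)$, and $\E HH'=1+o(1)$ for two disjoint quadruples, both uniformly. Overlapping quadruples form a fraction $O(1/T)$ of all pairs and have $\E HH'\le C\delta^2T$. Hence $V_{T,0}/V_0\xrightarrow{\mathrm p}1$.

As $V_{T,0}$ is permutation invariant, we may replace it by $V_0$ in \eqref{eq:U}. The resulting statistic is
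\[
U_w=\operatorname{ave}\prod_i\langle Y_{t_i+m_i}-Y_{u_i},\,Y_{t_{i+1}}-Y_{v_i}\rangle .
\]

(ii) \emph{Parts $(b)$ and $(c)$.} Expand the differences in $U_{w_1}\cdots U_{w_p}$, and absorb the sums over unused indices into $\chi$. Its expectation becomes a finite signed sum of terms $\mathcal D$. Exactly one term has no single node. It has one cycle for each word, with lists $E_{m_i}$, and its weight is $1+o(1)$ on regular placements.

Two cycles with words $w$ and $w'$ can be matched by exactly $\iota(w,w')$ isomorphisms. Once the isomorphisms are fixed, there are $T^c\{1+O(q/T)\}$ regular placements, where $c$ is the number of clusters. Lemma~\ref{lem:diag} gives
\begin{equation}\label{eq:wick}
\E\prod_{j=1}^pU_{w_j}=\sum\ \prod_{\text{pairs }\{i,j\}}\iota(w_i,w_j)\prod_{\text{unpaired }j}\tau_{w_j}(Q_T)+o\big(a^{|w_1|+\cdots+|w_p|}\big),
\end{equation}
where the sum is over partial pairings of $\{1,\ldots,p\}$.

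In part $(b)$, $a$ is bounded. Along any subsequence on which the traces converge, \eqref{eq:wick} tends to the moments of a Gaussian vector with those means and covariance $\iota$. The method of moments proves $(b)$. In part $(c)$, take $a=\|\Gamma_m\|_{\HS}$. The cases $p=1,2$ show that $U_{(m,-m)}/a^2\to1$ in $L^2$.

(iii) \emph{Part $(a)$.} Let $\pi$ and $\pi'$ be independent uniform permutations. The permuted statistics have the same diagrams, with lists $\pi E_m$ and $\pi'E_m$. By \eqref{eq:cluster}, $\|\Gamma_j\|_{\HS}+|\tr\Gamma_j|\le CT^{1/2}$ for all $j\ne0$. By mixing, the same quantity is at most $CT\zeta$ for $|j|>q$. Its average over the pairs of $\pi E_m$ therefore has expectation $O(qT^{-1/2})$. Also, the expected number of unordered pairs common to $\pi E_m$ and $\pi'E_{m'}$ is $O(1)$. So, with probability tending to one, all the averages involved are at most $T^{-1/4}$ and there are at most $T^{1/2}$ common pairs.

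Fix any sequence of permutations with these properties, and apply Lemma~\ref{lem:diag} with $a=1$. Regular placements with an unmatched cycle contribute $O(T^{-1/4})$. Those that match cycles from different permutations contribute $O(T^{-1/2})$. The rest are counted as in (ii). Thus the two permuted versions of $S$ converge jointly to independent $N(0,v)$ variables. The fixed sequence was arbitrary, so this also holds for random permutations.

The permutation distribution function at any point $y$ consequently has mean tending to $\Phi(y/\sqrt v)$ and second moment tending to $\Phi^2(y/\sqrt v)$. This is the criterion of Hoeffding (1952), and it proves $(a)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

We need two lemmas. The first is a standard type of cluster expansion.

\begin{lemma}\label{lem:prod}
Let $\{\Delta_t\}$ be stationary and $M$-dependent, with mean zero and $|\Delta_t|\le u$. There are constants $u_0>0$ and $C$, depending only on $M$, such that for $u\le u_0$,
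\[
\log\E\prod_{t=1}^T(1+\Delta_t)\le T\sum_{m=1}^M\E\Delta_0\Delta_m+C(u^2+Tu^3).
\]
\end{lemma}

\begin{proof}
Let $Z_n=\E\prod_{t=1}^n(1+\Delta_t)$, with $Z_n=1$ for $n\le0$. Call a set of integers a chain if its consecutive elements differ by at most $M$. Expanding the product and separating the last maximal chain gives
\[
Z_n=Z_{n-1}+\sum_JZ_{\min J-M-1}\,\E\prod_{t\in J}\Delta_t ,
\]
where $J$ ranges over chains in $\{1,\ldots,n\}$ that contain $n$. The singleton contributes zero, and there are at most $M^{j-1}$ chains of size $j$.

Suppose that $|Z_i/Z_{i-1}-1|\le u$ for all $i<n$. For $|J|=j$, the ratio $Z_{\min J-M-1}/Z_{n-1}$ then lies between $(1+u)^{-jM}$ and $(1-u)^{-jM}$. For small $u$ this yields
\[
Z_n/Z_{n-1}=1+\sum_{m=1}^{\min(M,n-1)}\E\Delta_0\Delta_m+O(u^3),
\]
which is within $u$ of one and closes the induction. Take logarithms and sum over $n$.
\end{proof}

\begin{lemma}[Least favourable alternatives]\label{lem:prior}
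Suppose that Assumption~\ref{as:k} holds, and let $G$ be a matrix family of size $r$. For all large $T$ there is a prior $\mu_T$ on a subset of $\WT$ with the following properties.

\noindent $(a)$ Every $Q$ in this subset has $\Gamma_m=A_QG_mA_Q^*$ for all $m\ne0$, where $A_Q:\mathbb R^r\to\mathcal H$ and $\sup_Q\|A_Q^*A_Q-I\|\to0$. Hence its traces and norms converge uniformly to those of $G$.

\noindent $(b)$ If $\sigma=\sigma(G)<\infty$ and $\limsup\E_0\varphi_T\le\alpha$, then $\limsup\int\E_Q\varphi_T\,\mathrm d\mu_T(Q)\le\Phi(\sigma-z_\alpha)$.
\end{lemma}

\begin{proof}
(i) \emph{Construction.} Choose $M$ with $G_m=0$ for $|m|>M$. Let $\epsilon_{t,m}$ be independent and uniform on $\{-1,1\}^r$, and put
\[
F_t=\sum_{m=1}^M(\epsilon_{t,m}+G_m^\top\epsilon_{t-m,m}).
\]
This process is bounded, centred and $M$-dependent, and $\E F_0F_m^\top=G_m$ for $m\ne0$.

Let $(\omega_i,e_i)$ be the eigenpairs of $\Sigma$, and let $\xi_i$ be independent $N(0,I_r)$ vectors. Define a random function and a random operator by
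\[
f(x)=T^{-1/2}\sum_i\langle Y(x),e_i\rangle\xi_i,\qquad A=\int Yf^\top\mathrm dP=T^{-1/2}\sum_i\omega_ie_i\xi_i^\top .
\]
The first series converges in mean square, jointly in $x$ and $\xi$, and $\int f\,\mathrm dP=0$. By \eqref{eq:basic}, $\sum_i\omega_i^2=T$ and $\max_i\omega_i^2=o(T)$. Therefore $A^*A=T^{-1}\sum_i\omega_i^2\xi_i\xi_i^\top\xrightarrow{\mathrm p}I$.

Let $\theta=\delta^{1/2}\log T$, and let $\tilde f$ be $f\,\mathbf 1\{\|f\|\le\theta\}$ minus its $P$-mean. Then $\|\tilde f(x)\|\le2\theta$. The coordinates of $f(x)$ are Gaussian with variance at most $4\delta$, so $\E\|\tilde f-f\|_{L^2(P)}^2$ decays faster than every power of $T$. For some $\varrho_T\to0$, the event
\[
\Omega=\big\{\|A^*A-I\|\le\varrho_T,\ \|\tilde f-f\|_{L^2(P)}\le T^{-2}\big\}
\]
thus has probability tending to one.

Given $f$ and $\{F_t\}$, draw the $X_t$ independently with $P$-densities $1+F_t^\top\tilde f$, which are positive for large $T$. Let $Q_f$ be the law of $\{X_t\}$ given $f$, and let $\mu_T$ be the law of $Q_f$ conditional on $\Omega$. Each $Q_f$ is stationary and $M$-dependent with marginal $P$. For $|I|\le\log T$, the linear terms in $p_I=\E\prod_{t\in I}\{1+F_t^\top\tilde f(x_t)\}$ vanish, so
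\[
|p_I-1|\le C\theta^2\log^2T\le T^{-\eta}
\]
for large $T$. Hence $Q_f\in\WT$. Its operators are $\Gamma_m=\tilde AG_m\tilde A^*$, where $\tilde A=\int Y\tilde f^\top\mathrm dP$. On $\Omega$ we have $\|\tilde A-A\|\le2T^{-3/2}$. This proves $(a)$.

(ii) \emph{Second moment.} Let $L$ be the likelihood ratio of the mixture with respect to the i.i.d.\ law. Write $B=B(G)$, acting on matrices by $R\mapsto\sum_mG_mRG_m^\top$. By \eqref{eq:logdet}, $\|B\|<1$. With primes denoting independent copies,
\[
\E_0L^2=\E\Big\{\prod_{t=1}^T(1+F_t^\top\tilde RF_t')\,\Big|\,\Omega\cap\Omega'\Big\},\qquad \tilde R=\int\tilde f\tilde f'^\top\mathrm dP .
\]
Given $\tilde R$, the variables $\Delta_t=F_t^\top\tilde RF_t'$ are centred and $M$-dependent. They satisfy $|\Delta_t|\le C\|\tilde R\|\le C\theta^2$ and $\sum_{m=1}^M\E\Delta_0\Delta_m=\frac12\langle\tilde R,B\tilde R\rangle$. On $\Omega\cap\Omega'$, the matrix $\tilde R$ is within $CT^{-2}$ of
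\[
R=\int ff'^\top\mathrm dP=T^{-1}\sum_i\omega_i\xi_i\xi_i'^\top .
\]
Apply Lemma~\ref{lem:prod} with $u=C\|\tilde R\|$, and then drop the indicator of $\Omega'$. This gives
\[
\E_0L^2\le\{1+o(1)\}\,\E\Big[\exp\Big\{\frac T2\big\langle R,(B+C\theta^2I)R\big\rangle\Big\}\,\Big|\,\Omega\Big].
\]
Given $(\xi_i)$, the columns of $T^{1/2}R$ are independent $N(0,A^*A)$ vectors, and $A^*A\to I$ uniformly on $\Omega$. Since $\|B\|<1$, the Gaussian integral converges uniformly to $\det(I-B)^{-1/2}$. Thus
\begin{equation}\label{eq:second}
\limsup\E_0L^2\le e^{\sigma^2}.
\end{equation}

(iii) \emph{The limit of $L$.} This step is the argument of Janson (1995), in the Gaussian form used by Banerjee and Ma (2018). If $\sigma=0$, then \eqref{eq:second} gives $L\to1$ in $L^2$. Otherwise form $S_n$ from the profile of $G$, with $n$ so large that $\sigma_n>0$. By Theorem~\ref{th:clt}$(b)$, $S_n$ converges to $N(0,\sigma_n^2)$ under the null. It converges to $N(\sigma_n^2,\sigma_n^2)$ along every sequence of laws from part $(a)$, and hence under the mixture.

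For a constant $h>0$, let $L_{n,h}=\min\{\exp(S_n-\sigma_n^2/2),h\}$, and write
\[
\E_0(L-L_{n,h})^2=\E_0L^2-2\E_0(LL_{n,h})+\E_0L_{n,h}^2 .
\]
Let $T\to\infty$ and then $h\to\infty$. Both $\E_0(LL_{n,h})$ and $\E_0L_{n,h}^2$ tend to $e^{\sigma_n^2}$. By \eqref{eq:second}, the upper limit of the left side is at most $e^{\sigma^2}-e^{\sigma_n^2}$, which vanishes as $n\to\infty$. In either case, $L\xrightarrow{\mathrm d}\exp(\sigma Z-\sigma^2/2)$ under the null, with $Z$ standard normal, and $L$ is uniformly integrable.

Finally, take $c=\exp(\sigma z_\alpha-\sigma^2/2)$. Every test satisfies $\E_0(\varphi_TL)\le c\,\E_0\varphi_T+\E_0(L-c)_+$, and the last term tends to $\Phi(\sigma-z_\alpha)-c\alpha$. This proves $(b)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
Along a sequence in $\mathcal A(\tau)$, each $\|\Gamma_m\|_{\HS}^2=\tau_{(m,-m)}(Q_T)$ is bounded. The limiting mean and variance of $S_n$ both equal $\sigma_n^2$, so \eqref{eq:power} gives $(b)$.

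For $(a)$ we may assume that $\sigma(\tau)<\infty$. We first approximate $\tau$ by matrix families. Fix $M$ and a sequence in $\mathcal A(\tau)$. Compress its operators $\Gamma_m$, $0<|m|\le M$, to a common finite-dimensional subspace, with errors at most $1/T$ in trace norm. Setting the other lags to zero gives a matrix family $G^T$. Put $B_T=B(G^T)$. By \eqref{eq:tensor}, $\tr B_T^\ell\to y_\ell$, where $y_\ell$ is the sum of $\tau_w^2$ over words of length $\ell$ with $\max_i|m_i|\le M$.

Since $\sum_\ell y_\ell/\ell<\infty$, some even $\ell_0$ has $y_{\ell_0}<1$. As $B_T$ is symmetric, $\limsup\|B_T\|\le y_{\ell_0}^{1/\ell_0}<1$. For $\ell\ge2$ we have $|\tr B_T^\ell|\le\|B_T\|^{\ell-2}\tr B_T^2$. Dominated convergence now gives
\[
\sigma^2(G^T)\to\sum_\ell y_\ell/(2\ell)\le\sigma^2(\tau).
\]
Consequently, for each $j$ there is a matrix family $G^{(j)}$ with $\sigma(G^{(j)})\le\sigma(\tau)+1/j$, whose traces are within $1/j$ of $\tau_w$ whenever $|w|\le j$ and $\max_i|m_i|\le j$.

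By Lemma~\ref{lem:prior}, there is $T_j$ such that, for every $T\ge T_j$, some $Q_T^{(j)}\in\WT$ has those traces within $2/j$ of $\tau_w$ and satisfies
\[
\E_{Q_T^{(j)}}\varphi_T\le\Phi\{\sigma(\tau)+1/j-z_\alpha\}+1/j .
\]
Take $T_j$ strictly increasing, and set $Q_T=Q_T^{(j)}$ for $T_j\le T<T_{j+1}$. This sequence belongs to $\mathcal A(\tau)$ and proves $(a)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:port} and~\ref{th:op}}

\begin{proof}[\bf Proof of Theorem~\ref{th:port}]
$(a)$ Write $K_{ij}=\langle Y_i,Y_j\rangle$. Expanding the definition of $V_{T,m}$ gives
\[
TV_{T,m}/V_0=\operatorname{ave}K_{ij}\big(K_{i-m,j-m}-2K_{i-m,u-m}+K_{u-m,v-m}\big),
\]
where $i,j,u,v$ are distinct. The last two terms have single nodes. The first is the cycle of the word $(m,-m)$, and its two nodes cannot occupy the same two times because $i\ne j$. Lemma~\ref{lem:diag} therefore applies. The moment calculations in the proof of Theorem~\ref{th:clt} hold with $TV_{T,m}/V_0$ in place of $U_{(m,-m)}$. In particular, the permutation distribution of $TP_{T,M}/V_0$ tends to $N(0,2M)$.

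For the bootstrap, $\tilde k_{ij}$ is unchanged when terms of the form $f_i+f_j$ are added to $k_{ij}$. So $k$ may be replaced by $d_k$. In the expansion of $\tilde k_{ij}\tilde l_{ij}$, every term except the cycle above has a single node. Consider joint moments of two independent bootstrap replicates, and absorb the expectation of the product of the weights into $\chi$. On a regular placement, this expectation is one if all cycles are matched within the same lag and the same replicate, and is zero otherwise.

Put $b_T=T\sum_{m=1}^MV_m/V_0$ and $a=\max(1,b_T^{1/2})$. It suffices to consider sequences along which $b_T\to b\in[0,\infty]$. If $b<\infty$, then $TP_{T,M}/V_0\xrightarrow{\mathrm d}N(b,2M)$. The two bootstrap replicates, scaled by $T/V_0$, converge to independent $N(0,2M)$ variables. Both scaled critical values thus tend to $z_\alpha\sqrt{2M}$ in probability.

If $b=\infty$, then \eqref{eq:wick} gives $TP_{T,M}/(V_0b_T)\to1$ in $L^2$. The scaled permutation critical value is $O_p(1)$. The scaled bootstrap statistic has second moment $O(1)+o(b_T^2)$, so its critical value is $o_p(b_T)$. Both tests then have power tending to one.

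$(b)$ The permutation test in part $(a)$ attains the stated limit. For the converse, take $b'>b$ and an integer $n>b'/M$. Let $e_{m,i}$ and $e_{m,i}'$, for $m\le M$ and $i\le n$, form an orthonormal basis of $\mathbb R^{2Mn}$, and set
\begin{equation}\label{eq:family}
G_m=\Big(\frac{b'}{Mn}\Big)^{1/2}\sum_{i=1}^ne_{m,i}e_{m,i}'^\top,\qquad 1\le m\le M .
\end{equation}
Then $\sum_{m=1}^M\|G_m\|_{\HS}^2=b'$. The only words with non-zero trace alternate between some $m$ and $-m$ and have even length. There are $2M$ such words of length $2j$, each with trace $n\{b'/(Mn)\}^j$. Thus
\[
\sigma^2(G)=-\frac{Mn^2}2\log\Big\{1-\Big(\frac{b'}{Mn}\Big)^2\Big\}\longrightarrow\frac{b'^2}{2M}\qquad(n\to\infty).
\]
For large $T$, the prior of Lemma~\ref{lem:prior} is carried by the class in the theorem. Apply that lemma, and let $n\to\infty$ and $b'\downarrow b$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:op}]
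For $b<b'<1$, use the family with $G_m=\sqrt{b'}\,e_1e_2^\top$ and no other positive lag. As for \eqref{eq:family}, $\sigma^2(G)=-\frac12\log(1-b'^2)$. Lemma~\ref{lem:prior} and $b'\downarrow b$ give the upper bound on power.

For attainability, let $w_j$ be the word $(m,-m)$ repeated $j$ times. Then $\iota(w_j,w_j)=2j$, and on the alternative class
\[
\tau_{w_j}(Q)=\tr\{(\Gamma_m\Gamma_m^*)^j\}\ge b^j .
\]
Fix $J$ and $\varepsilon\in(0,\alpha)$. Reject if the permutation test based on $\sum_{j\le J}b^j\widehat U_{w_j}/(2j)$ rejects at level $\alpha-\varepsilon$, or if the one based on $\widehat U_{w_1}$ rejects at level $\varepsilon$.

Along sequences with $\|\Gamma_m\|_{\HS}\to\infty$, the second test is consistent by Theorem~\ref{th:clt}$(a)$ and $(c)$. Along sequences with bounded norm, \eqref{eq:power} shows that the first has power at least
\[
\Phi\Big\{\Big(\sum_{j\le J}\frac{b^{2j}}{2j}\Big)^{1/2}-z_{\alpha-\varepsilon}\Big\}+o(1).
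\]
Every sequence has a subsequence of one of these two kinds, so the bound is uniform. Let $J\to\infty$ and $\varepsilon\to0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:adapt} and Corollary~\ref{cor}}

\begin{proof}[\bf Proof of Theorem~\ref{th:adapt}]
The level follows from the union bound. Part $(b)$ follows from Theorem~\ref{th:op}, because $\Lambda_M\ge\|\Gamma_1\|^2$.

For $(a)$, it suffices to show that every sequence $Q_T\in\mathcal B_T(b)$ has a subsequence along which the power tends to one. Suppose first that $\|\Gamma_m\|_{\HS}\to\infty$ along a subsequence, for some $1\le m\le M$. The family with $W_m=e_1e_2^\top$ and no other positive lag gives the statistic $\widehat U_{(m,-m)}+\widehat U_{(-m,m)}$ at $\ell=2$. Its $p$-value tends to zero by Theorem~\ref{th:clt}$(a)$ and $(c)$.

Otherwise these norms are bounded, and we may assume that $\Lambda_M(Q_T)\to\Lambda\in(1,\infty)$. Fix a small $\varepsilon>0$. Let $\mathcal H_T$ be the span of the singular vectors of the $\Gamma_m$, $0<|m|\le M$, whose singular values exceed $\varepsilon$. Its dimension is bounded, and compression to $\mathcal H_T$ changes each $\Gamma_m$ by at most $2\varepsilon$ in operator norm. Pass to a subsequence on which the dimension is a constant $r$ and the compressed matrices converge. There are then a rational family $W=W^{(j)}$, supported on $|m|\le M$, and isometries $O_T:\mathbb R^r\to\mathcal H$, such that $\|\Gamma_m-O_TW_mO_T^*\|\le3\varepsilon$ for large $T$ and $0<|m|\le M$. Hence
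\[
\Big\|\sum_mW_m\otimes\Gamma_m\Big\|\ge\Lambda-C\varepsilon,\qquad \big|\,\|B(W)\|-\Lambda\,\big|\le C\varepsilon,
\]
where $C$ does not depend on $\varepsilon$. Choose $\varepsilon$ so that $C\varepsilon<\Lambda$ and $\vartheta=(\Lambda-C\varepsilon)^2/(\Lambda+C\varepsilon)>1$.

Let $\ell$ be even. Identity \eqref{eq:tensor} also holds for trace-class operators. By self-adjointness, the centring of $S_{j,\ell}$ in Theorem~\ref{th:clt}$(b)$ is therefore at least $(\Lambda-C\varepsilon)^\ell$. Its limiting variance is positive and equals
\[
2\ell\tr B(W)^\ell\le2\ell r^2(\Lambda+C\varepsilon)^\ell .
\]
By \eqref{eq:power}, the lower limit of the power along the subsequence is at least
\[
\Phi\Big(\frac{\vartheta^{\ell/2}}{r\sqrt{2\ell}}-z_{\alpha2^{-j-\ell}}\Big).
\]
This holds for every even $\ell$, with $j$ and $r$ fixed. The quantile is $O(\sqrt\ell)$, so the bound tends to one as $\ell\to\infty$.
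\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
By Theorem~\ref{th:adapt}, there are increasing $T_i$ such that, for $T\ge T_i$, Algorithm~1 at level $1/i$ has power at least $1-1/i$ on $\{Q\in\WT:\Lambda_{M'}(Q)\ge1+1/i\}$ for all $M'\le i$. Set $\alpha_T=1/i$ for $T_i\le T<T_{i+1}$. This gives the claim on power. The limiting size is $\alpha$ by Theorem~\ref{th:port}$(a)$.

Finally, apply Lemma~\ref{lem:prior}$(a)$ to the scalar family $G_{\pm1}=\sqrt b$ with $b>1/2$. Along the resulting alternatives, $\Lambda_1\to2b>1$, while the power of the portmanteau test tends to $\Phi(b/\sqrt{2M}-z_\alpha)<1$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Albert, M., Laurent, B., Marrel, A., and Meynaoui, A. (2022). Adaptive test of independence based on HSIC measures. \emph{Annals of Statistics}, 50.
\item Banerjee, D. and Ma, Z. (2018). Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.
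\item Box, G. E. P. and Pierce, D. A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{Journal of the American Statistical Association}, 65.
\item Chang, J., He, J., Li, W., and Lin, C. (2026). An adaptive $L_2$-type test for high-dimensional white noise. arXiv:2609.33418.
\item Davis, R. A., Matsui, M., Mikosch, T., and Wan, P. (2018). Applications of distance correlation to time series. \emph{Bernoulli}, 24.
\item Diz-Castro, D., Febrero-Bande, M., and Gonz\'alez-Manteiga, W. (2026). Kernel-based independence and mean independence tests for weakly dependent data. arXiv:2604.28104.
\item Fan, J., Liao, Y., and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica}, 83.
\item Ghoshal, D. and Shao, X. (2026). Resampling-free inference for time series via RKHS embedding. arXiv:2601.13468.
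\item Gretton, A., Bousquet, O., Smola, A., and Sch\"olkopf, B. (2005a). Measuring statistical dependence with Hilbert--Schmidt norms. In \emph{Algorithmic Learning Theory}. Springer.
\item Gretton, A., Herbrich, R., Smola, A., Bousquet, O., and Sch\"olkopf, B. (2005b). Kernel methods for measuring independence. \emph{Journal of Machine Learning Research}, 6.
\item Han, Q. and Shen, Y. (2021). Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality. arXiv:2106.07725.
\item Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Annals of Mathematical Statistics}, 23.
\item Hong, Y. (1999). Hypothesis testing in time series via the empirical characteristic function: a generalized spectral density approach. \emph{Journal of the American Statistical Association}, 94.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
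\item Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. \emph{Combinatorics, Probability and Computing}, 4.
\item Jiang, F., Gao, H., and Shao, X. (2024). Testing serial independence of object-valued time series. \emph{Biometrika}, 111.
\item Kim, I., Balakrishnan, S., and Wasserman, L. (2022). Minimax optimality of permutation tests. \emph{Annals of Statistics}, 50.
\item Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Annals of Statistics}, 45.
\item Li, M., Xu, Y., and Zhou, Z. (2026). Testing for serial independence via auto Hilbert--Schmidt independence criterion. arXiv:2605.22025.
\item Li, T. and Yuan, M. (2024). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. \emph{Journal of Machine Learning Research}, 25.
\item Li, Z., Wang, Q., and Yao, J. (2017). Identifying the number of factors from singular values of a large sample auto-covariance matrix. \emph{Annals of Statistics}, 45.
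\item Mossel, E., Neeman, J., and Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probability Theory and Related Fields}, 162.
\item Onatski, A., Moreira, M. J., and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Annals of Statistics}, 41.
\item Onatski, A., Moreira, M. J., and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. \emph{Annals of Statistics}, 42.
\item Pisier, G. (1996). The operator Hilbert space OH, complex interpolation and tensor norms. \emph{Memoirs of the American Mathematical Society}, 122.
\item Procesi, C. (1976). The invariant theory of $n\times n$ matrices. \emph{Advances in Mathematics}, 19.
\item Zhang, X. (2026). U-centering as subset ANOVA: edge regression and higher-order theory. arXiv:2608.01364.
\item Zhou, Z. (2012). Measuring nonlinear dependence in time-series, a distance correlation approach. \emph{Journal of Time Series Analysis}, 33.
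\end{list}}

\end{document}
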